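# Quantum Schur projection and the query complexity of Riccati equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant subspace of a non-normal matrix has two natural projectors, the oblique Riesz projector $\Pi$ and the orthogonal one. Dalzell and Su use the first to solve continuous-time algebraic Riccati equations, at a cost polynomial in $\|\Pi\|$.

We show how far this cost can be reduced. Assume their spectral-set condition with constant $c$ and gap $\delta$, and let $p,s\ge1$ bound $\|\Pi\|$ and the norm of the solution $X$. Then $X/s$ can be block encoded with constant normalization and error $\varepsilon$ using
$$O\!\left(\frac{c^2(s+p)}{\delta}\,\log\Big(1+\frac{s}{(s+p)\varepsilon}\Big)\right)$$
queries. Suppose that $p$ and $1/\varepsilon$ exceed an absolute constant and that $\delta\le 1/(8cp)$. We prove that this bound is then optimal up to a constant factor if $c$ is bounded or $\varepsilon\le(1+p/s)^{-2}$, and up to a factor $\log(1/\varepsilon)$ otherwise.

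The algorithm implements the orthogonal projector without forming $\Pi$. At fixed error its cost does not depend on $\|\Pi\|$, and can be quadratically smaller than the resolvent norm. The lower bounds show that this saving cannot persist at high precision. They use matrices of size at most four.

## 1 Introduction

Many computations with a matrix need only one of its invariant subspaces. For a Hermitian matrix with spectral gap $\delta$, the quantum singular value transformation (QSVT) projects onto such a subspace with $O(\delta^{-1}\log(1/\varepsilon))$ queries [1]. For a non-normal matrix there is a choice. The Riesz projector $\Pi$ acts along the complementary invariant subspace, and its norm can be large. The orthogonal projector $P$ has the same image and norm one. We call $P$ the *Schur projector*, because its image is spanned by the leading vectors of an ordered Schur decomposition.

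Our main example is the continuous-time algebraic Riccati equation and its Hamiltonian matrix,
$$XQX-XF-F^\dagger X-R=0,\qquad J=\begin{bmatrix}F&-Q\\-R&-F^\dagger\end{bmatrix},\tag{1}$$
where $Q$ and $R$ are Hermitian. The stabilizing solution is the Hermitian matrix $X$ whose graph is the left-half-plane invariant subspace of $J$.

The quantum solvers of Rodenas-Ruiz, Zhao, and Lee [2] and of Wang and Liu [3] recover $X$ from a Riesz projector obtained by resolvent integration. Wang, Wang, Li, Liu, and Ji [4] obtain $\widetilde O(\mathcal R\alpha_X)$ queries along this route. Here $\mathcal R$ measures the resolvent on a separating contour, and $\alpha_X$ is the output normalization, which includes that of the projector. They prove a matching hybrid lower bound at constant relative error, on families whose projectors have bounded norm.

Dalzell and Su [5] bring the normalization of the projector down to $O(c\|\Pi\|)$ by two-sided block preconditioning, where $c$ is a spectral-set constant. Their Riccati solver is nearly linear in $1/\delta$, but it contains several powers of $\|\Pi\|$. These matter, since $\|\Pi\|$ can be of order $1/\delta$ even when $c=\|X\|=1$.

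We determine which of these powers are necessary. Given bounds $p\ge\|\Pi\|$ and $s\ge\|X\|$, both at least one, put
$$\kappa=\frac{c^2}{\delta},\qquad \rho=1+\frac ps,\qquad \Phi=\kappa s\rho\,\log\Big(1+\frac1{\rho\varepsilon}\Big).\tag{2}$$
Under the hypotheses of [5], we block encode $X/s$ with constant normalization and error $\varepsilon$ using $O(\Phi)$ queries (Theorem 3).

| Solver | Normalization of $X/s$ | Queries |
|---|---|---|
| [5, Appendix D.2] | $O(cp)$ | $\widetilde O(c^2p^2s/\delta)$ |
| [5], followed by amplification | $O(1)$ | $\widetilde O(c^3p^3s/\delta)$ |
| Theorem 3, fixed $\varepsilon$ | $O(1)$ | $O(c^2s/\delta)$ |
| Theorem 3, any $\varepsilon$ | $O(1)$ | $O(c^2(s+p)\delta^{-1}\log(1/\varepsilon))$ |

Conversely, suppose that $p$ and $1/\varepsilon$ exceed an absolute constant and that $\delta\le1/(8cp)$. Every algorithm with normalization at most $1/\varepsilon$ needs $\Omega(\Phi)$ queries if $c$ is bounded or $\varepsilon\le\rho^{-2}$. In the remaining case it needs $\Omega(\Phi/\log(1/\varepsilon))$ queries (Theorem 2).

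For bounded $c$, which includes the numerical-range assumption of [5], the complexity therefore has two regimes. It is $\Theta(s/(\delta\varepsilon))$, independent of $p$, until $\varepsilon$ falls to $1/\rho$. After that it grows logarithmically in $1/\varepsilon$, with prefactor $(s+p)/\delta$.

The algorithm rests on a linear system on a half-line whose inverse has the Schur projector as a corner. The lower bounds rest on families of equations whose solutions have a weak branch point or pole just outside the promised set. We also apply both to eigenstate preparation, and obtain a quadratic separation between orthogonal and oblique projection.

## 2 Invariant subspaces and a half-line linear system

We access a matrix $A$ with $\|A\|\le1$ through any unitary $O_A$ whose top-left block is $A$. A general input normalization $\alpha_A$ amounts to replacing $\delta$ by $\delta/\alpha_A$. A query is a controlled use of $O_A$ or $O_A^\dagger$. A circuit block encodes $Y$ with normalization $\alpha$ and error $\varepsilon$ if $\alpha$ times its top-left block is within $\varepsilon$ of $Y$ in operator norm. The parameters $c,p,s\ge1$, $0<\delta\le1$, and $0<\varepsilon\le1/2$ are known to the algorithm.

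Call an operator $B$ *$(c,\delta)$-stable* if its spectrum lies in a compact set $\mathcal S\subseteq\{z:\Re z\le-\delta,\ |z|\le1\}$ such that
$$\|g(B)\|\le c\max_{\mathcal S}|g|$$
for all $g$ analytic near $\mathcal S$. If the numerical range of $B$ lies in this region, one may take $c=1+\sqrt2$ [6]. If $B$ is diagonalizable with spectrum in this region, one may take $c$ to be the condition number of an eigenbasis.

Suppose that $A$ has no eigenvalue on the imaginary axis. Let $\mathcal V$ be its left-half-plane invariant subspace, with Riesz projector $\Pi$ and Schur projector $P$. Write $P^\perp=I-P$. We consider two classes of such matrices, each with norm at most one and $\|\Pi\|\le p$.

- $\mathcal A(c,\delta,p)$ consists of those $A$ for which $A|_{\mathcal V}$ and $-A^\dagger|_{\mathcal V^\perp}$ are $(c,\delta)$-stable. The *projection problem* is to block encode $P$. For this problem we set $s=1$ in (2).
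- $\mathcal J(c,\delta,p,s)$ consists of the Hamiltonian matrices (1) with a stabilizing solution of norm at most $s$, for which $J|_{\mathcal V}$ and $-J|_{\ker\Pi}$ are $(c,\delta)$-stable. The *Riccati problem* is to block encode $X/s$.

The second class is the one treated in [5]. The first places its assumption on the two diagonal blocks of a Schur form, which for a general matrix differs from the assumption in [5]. For a Hamiltonian matrix, one Schur block can be taken to be minus the adjoint of the other [7], so $\mathcal J\subseteq\mathcal A$.

Let $A$ act on $\mathcal H$, and let $\ell^2$ be the space of square-summable sequences $x_0,x_1,\dots$ in $\mathcal H$. Define
$$(Lx)_k=\tfrac16\big[(2-A)x_{k+1}-(2+A)x_k\big].\tag{3}$$
A solution of this recurrence decays exactly when it starts in $\mathcal V$, a fact that also underlies classical spectral dichotomy methods [8]. Hence $P\xi$ is the initial value of the sequence that minimizes $\|x_0-\xi\|$ subject to $Lx=0$.

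To rescale the Riccati solution we allow a known positive definite weight $N$ with $\|N\|,\|N^{-1}\|\le\sqrt s$. Put $Bx=Nx_0$. The optimality conditions of the weighted least-squares problem involve
$$M=KK^\dagger+iD,\qquad K=\begin{bmatrix}B^\dagger\\0\end{bmatrix},\qquad D=\begin{bmatrix}0&L^\dagger\\L&0\end{bmatrix}.\tag{4}$$
Let $P_N$ be the orthogonal projector onto $N\mathcal V$. Appendix A shows that
$$K^\dagger M^{-1}K=P_N,\qquad \|M^{-1}K\|^2=O(\kappa s),\qquad \|M^{-1}\|=O(\kappa s\rho).\tag{5}$$
Only the last estimate involves $p$.

## 3 Block encoding beyond the resolvent norm

Inverting $M$ by QSVT costs at least $\|M^{-1}\|$. To use the smaller quantity in (5), we realize $2P_N-I$ by a transducer in the sense of Belovs, Jeffery, and Yolcu [9]. This is a unitary that performs the desired map when supplied with an auxiliary vector, called the catalyst, which it returns unchanged. Here the catalyst has squared norm $O(\kappa s)$.

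We omit the catalyst and run the transducer $2n$ times on a suitably weighted superposition. The resulting error is
$$O\Big(\frac{\kappa s}{n}\Big)\cdot 2^{-\Omega(n/(\kappa s\rho))}.$$
The two factors give the two regimes of (2). Theorem 1 in Appendix B states the resulting $O(\Phi)$ bound for the projection problem.

This step adapts existing tools. The transducer is a version, with a general coupling $K$, of the Cayley transducer of Chen, Gao, Wang, and Zhou [10]. We also use their idea of weighting different numbers of repetitions to cancel the error. Related constructions for Schur complements appear in [11, 12]. The $1/\varepsilon$ regime parallels the linear system solver of Dalzell, Li, and Su [13], whose cost does not involve the condition number. Our contribution on the algorithmic side is the representation (4) and the estimates (5).

## 4 Lower bounds from nearby singularities

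Classical perturbation theory distinguishes the first-order sensitivity of an invariant subspace from the size of the perturbations for which it is guaranteed to persist [14]. Both scales are visible in
$$A(E)=\begin{bmatrix}0&b\\iE&0\end{bmatrix},\qquad b>0,\quad E\in\mathbb R\setminus\{0\}.\tag{6}$$
The stable eigenvector is $(1,-x)$, where $x=\sqrt{iE/b}$ and $\Re x>0$. Take $b=2p\delta$. The promise then holds for $2\delta/p\le|E|\le b$, and $|dx/dE|=O(1/\delta)$ on that set. Comparing two nearby inputs can therefore give only an $\Omega(1/\delta)$ bound.

However, $x$ has a branch point at distance $2\delta/p$ from the promised set, and has size $1/p$ at that distance. The output of an $n$-query circuit continues analytically in $E$ and grows at most like $e^{O(n|E|)}$. We show that such a function can follow $x$ to error $\varepsilon\ll1/p$ on both sides of the branch point only if
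$$n=\Omega\Big(\frac p\delta\log\frac1{p\varepsilon}\Big).$$
For larger $\varepsilon$, the same example with projector norm of order $1/\varepsilon$ gives $\Omega(1/(\delta\varepsilon))$. The argument is an analytic form of the polynomial method [15].

A Hamiltonian version of (6) supplies the dependence on $s$. The factor $c^2$ needs another mechanism, because the resolvent on the imaginary axis is at most $2cp/\delta$ throughout $\mathcal J$. We construct a $4\times4$ family whose eigenvalues stay away from that axis while $X$ has a pole at distance $O(\delta/(c^2p))$. Appendix C contains both constructions and the proof of Theorem 2.

## 5 Applications

The statements in this section are proved in Appendix D.

### 5.1 Continuous-time algebraic Riccati equations

With $N=\operatorname{diag}(\sqrt s\,I,\ I/\sqrt s)$, the subspace $N\mathcal V$ is the graph of $X/s$. Two blocks of $P_N$ then give $X/s$ through a well-conditioned inversion. At high precision we instead apply the preconditioning of [5] to the half-line recurrence. Together these give $O(\Phi)$ queries.

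Consider in particular the numerical-range assumption with $\|X\|\le1$ and no promise on $\Pi$. For small $\delta$ and $\varepsilon$, the complexity at constant normalization is
$$\Theta\Big(\frac1{\delta^2}\log\Big(1+\frac\delta\varepsilon\Big)\Big).\tag{7}$$
The bound obtained from [5] for this task is $\widetilde O(\delta^{-4})$. Equation (7) also rules out a solver with $\delta^{-1}\operatorname{polylog}(1/(\delta\varepsilon))$ queries on this whole class.

### 5.2 Eigenstate preparation

Let $c$ be bounded, let $\mathcal V$ be one-dimensional, and suppose that an initial state has constant overlap with it. On $\mathcal A(c,\delta,p)$, the eigenstate can be prepared with $O(\Phi\log(1/\varepsilon))$ queries. In the parameter range of Theorem 2, $\Omega(\Phi)$ queries are necessary even for $2\times2$ matrices.

### 5.3 Orthogonal versus oblique projection

Take $c=1$ and $p=1/(8\delta)$. At constant normalization and small constant error, $P$ costs $O(1/\delta)$ queries, while $\Pi/p$ costs $\Omega(1/\delta^2)$. The class contains matrices whose resolvent reaches norm $\Omega(1/\delta^2)$ on every separating contour.

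## 6 Discussion

A Riccati solver needs no power of $\|\Pi\|$ at fixed precision. At high precision it needs one power, which adds to $\|X\|$ rather than multiplying it. The factor $c^2$ is necessary.

Three limitations remain. When $c$ is unbounded and $\varepsilon>\rho^{-2}$, our bounds can differ by a factor $\min\{c^2,\log(1/\varepsilon)\}$. Next, the lower bounds assume $p\le1/(8c\delta)$. Since $\|\Pi\|=O(c^2/\delta)$ always holds, this loses only a constant when $c$ is bounded, but it leaves a range open for large $c$. Finally, the hard equations have Hermitian $Q$ and $R$ that need not be positive semidefinite, as [5] allows. We do not know whether the semidefinite equations of linear-quadratic control are easier in some regime.

It would also be interesting to find a counterpart of (4) for spectral regions of general shape.

## Appendix A. The half-line system

This appendix proves the claims of Section 2. Throughout the appendices, $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

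### A.1 Estimates for the recurrence

**Lemma 1 (Half-line estimates).** *Let $A\in\mathcal A(c,\delta,p)$. Then:*

*(a) $L$ is onto, and $x\mapsto x_0$ maps $\ker L$ bijectively onto $\mathcal V$;*

*(b) $\|P^\perp x_0\|\lesssim\sqrt\kappa\,\|Lx\|$ for all $x\in\ell^2$;*

*(c) $\|x\|\lesssim\sqrt\kappa\,\|x_0\|+\kappa p\,\|Lx\|$ for all $x\in\ell^2$;*

*(d) $\|\Pi\|\lesssim\kappa$.*

*Proof.* Put $T=(2-A)^{-1}(2+A)$ and $\lambda=1-4\delta/9$. For $\Re z\le-\delta$ and $|z|\le1$,
$$\Big|\frac{2+z}{2-z}\Big|^2=1+\frac{8\Re z}{|2-z|^2}\le\lambda^2.$$
Apply powers of this rational function to $A|_{\mathcal V}$ and $-A^\dagger|_{\mathcal V^\perp}$, and take an adjoint in the second case. This gives
$$\|T^kP\|\le c\lambda^k,\qquad\|P^\perp T^{-k}\|\le c\lambda^k\qquad(k\ge0).\tag{8}$$
We also have
$$\Pi=P+P\Pi P^\perp,\qquad I-\Pi=(I-\Pi)P^\perp,\qquad\|I-\Pi\|\le2p.\tag{9}$$
The equation $Lx=g$ reads $x_{k+1}=Tx_k+h_k$, where $h_k=6(2-A)^{-1}g_k$ and $\|h\|\le6\|g\|$.

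Solve the recurrence backward and apply $P^\perp$. The boundary term tends to zero by (8), so
$$P^\perp x_k=-\sum_{j\ge0}P^\perp T^{-j-1}h_{k+j}.$$
Cauchy–Schwarz gives (b), and Young's convolution inequality gives $\|P^\perp x\|\lesssim(c/\delta)\|g\|$. Solving forward gives
$$\Pi x_k=T^k\Pi x_0+\sum_{j<k}T^{k-1-j}\Pi h_j,\qquad\text{so}\qquad\|\Pi x\|\lesssim\sqrt\kappa\,\|\Pi x_0\|+\frac{cp}\delta\|g\|.$$
By (9), $\|\Pi x_0\|\le\|x_0\|+p\|P^\perp x_0\|$ and $\|(I-\Pi)x\|\le2p\|P^\perp x\|$. These estimates combine to give (c).

For any $g\in\ell^2$, the sequence
$$x_k=\sum_{j<k}T^{k-1-j}\Pi h_j-\sum_{j\ge k}(I-\Pi)T^{k-1-j}h_j$$
lies in $\ell^2$ by (8) and (9), and solves $Lx=g$. An element of $\ker L$ has the form $(T^kx_0)_k$, with $x_0\in\mathcal V$ by (b). Every such sequence lies in $\ell^2$ by (8). This proves (a).

Finally, $\Pi-T^kPT^{-k}=T^kP\Pi P^\perp T^{-k}\to0$, and $TP-PT=-PTP^\perp$. Telescoping yields
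$$\Pi=P-\sum_{k\ge0}T^kPTP^\perp T^{-k-1}.$$
Now (d) follows from (8) and $\|T\|\le3$. ∎

**Lemma 2 (Hamiltonian symmetry).** $\mathcal J(c,\delta,p,s)\subseteq\mathcal A(c,\delta,p)$.

*Proof.* Let $\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. A matrix $J$ has the form (1) exactly when $\Omega J\Omega^\dagger=-J^\dagger$. Since $X$ is Hermitian, $\Omega$ maps $\mathcal V=\{(a,Xa)\}$ onto $\{(Xa,-a)\}=\mathcal V^\perp$. Thus $-J^\dagger|_{\mathcal V^\perp}$ is unitarily equivalent to $J|_{\mathcal V}$. ∎

### A.2 The projector as a corner of an inverse

**Proposition 3.** *For $A\in\mathcal A(c,\delta,p)$, the operator $M$ in (4) is invertible and satisfies (5).*

*Proof.* By Lemma 1(a), there are unique linear maps $\Gamma:\mathcal H\to\ell^2$ and $G:\ell^2\to\ell^2$ with
$$L\Gamma=0,\qquad B\Gamma=P_N,\qquad LG=I,\qquad P_NBG=0.$$
A sequence $x$ is determined by $Lx$ and $P_NBx$. Hence $\Gamma P_N=\Gamma$ and $\Gamma B+GL=I$.

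Lemma 1(c) gives $\|\Gamma\|\lesssim\sqrt{\kappa s}$. For $x=Gg$, the vector $Nx_0$ is orthogonal to $N\mathcal V$. Lemma 1(b) therefore gives
$$\|Nx_0\|\le\|Nx_0-NPx_0\|\lesssim\sqrt{\kappa s}\,\|g\|.$$
Thus $\|BG\|\lesssim\sqrt{\kappa s}$ and $\|x_0\|\lesssim s\sqrt\kappa\,\|g\|$. By Lemma 1(c), $\|G\|\lesssim\kappa(s+p)$.

We claim that
$$M=\begin{bmatrix}B^\dagger B&iL^\dagger\\iL&0\end{bmatrix}\quad\text{has inverse}\quad M'=\begin{bmatrix}\Gamma\Gamma^\dagger&-iG\\-iG^\dagger&G^\dagger B^\dagger BG\end{bmatrix}.$$
The bottom row of $MM'$ is $(0,I)$. Its top-left block is $(\Gamma B+GL)^\dagger=I$. Its top-right block is
$$-i(I-L^\dagger G^\dagger)B^\dagger BG=-iB^\dagger(B\Gamma)^\dagger BG=-iB^\dagger P_NBG=0.$$
Conjugation by $\operatorname{diag}(I,-I)$ sends both $M$ and $M'$ to their adjoints, so $M'M=I$ as well.

Consequently $M^{-1}K$ has blocks $\Gamma$ and $-i(BG)^\dagger$, and $K^\dagger M^{-1}K=B\Gamma=P_N$. The norm bounds in (5) follow, since $s\rho=s+p$. ∎

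## Appendix B. Block encoding the Schur projector

This appendix proves the claims of Section 3.

**Lemma 4 (Weighted transducer).** *Let $\iota:\mathcal E\to\mathcal E'$ be a known isometry, let $O$ be a Hermitian unitary on $\mathcal E'$, and put $D=\iota^\dagger O\iota$. Let $K:\mathcal H\to\mathcal E$ be known, with $\mathcal H$ finite-dimensional. Suppose that $M=KK^\dagger+iD$ satisfies $\|M^{-1}K\|^2\le W$ and $\|M^{-1}\|\le\beta$, where $\beta\ge1$. Put $m=\lceil8\beta\rceil$.*

*For every $n\ge1$, the matrix $Y=K^\dagger M^{-1}K$ can be block encoded with normalization at most $2$ and error $(2W/n)2^{-\lfloor n/m\rfloor}$, using $2n$ controlled applications of $O$.*

*Proof.* In $\mathcal H\oplus\mathcal E'$, consider the known closed subspace and its complement
$$\mathcal G=\{(K^\dagger\phi,\iota\phi):\phi\in\mathcal E\},\qquad\mathcal G^\perp=\{(\zeta,\chi):K\zeta+\iota^\dagger\chi=0\}.$$
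Let $U$ apply $I\oplus(-iO)$ and then reflect about $\mathcal G$. Denote its blocks by $U_{00},U_{01},U_{10}$, and $Z=U_{11}$. Note that $(I\pm iO)/\sqrt2$ are unitary and that $-iO(I+iO)=I-iO$.

*The catalyst.* Put $V=(I+iO)\iota M^{-1}K$ and $S=2Y-I$, so that $\|V\|^2\le2W$. For $\phi=M^{-1}K\xi$, the first factor of $U$ sends $(\xi,V\xi)$ to
$$(K^\dagger\phi,\iota\phi)+(\xi-K^\dagger\phi,\,-iO\iota\phi).$$
The second summand lies in $\mathcal G^\perp$ because $M\phi=K\xi$. Hence $U(\xi,V\xi)=(S\xi,V\xi)$, and $S$ is unitary. This identity and $U^\dagger(S\xi,V\xi)=(\xi,V\xi)$ give
$$U_{00}=S-U_{01}V,\qquad U_{10}=(I-Z)V,\qquad U_{01}=SV^\dagger(I-Z).\tag{10}$$

*A lower bound on $I-Z$.* Write any $x\in\mathcal E'$ as $(I+iO)\chi$. Let $(K^\dagger\phi,\iota\phi)$ be the projection of $(0,(I-iO)\chi)$ onto $\mathcal G$. Then
$$(KK^\dagger+I)\phi=\iota^\dagger(I-iO)\chi,\qquad f:=(I-Z)x=2\chi-2\iota\phi.$$
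Substituting $\chi=\iota\phi+f/2$ gives $M\phi=\frac12\iota^\dagger(I-iO)f$. Thus $\|\phi\|\le\beta\|f\|/\sqrt2$, and
$$\|x\|=\sqrt2\,\|\chi\|\le(\beta+1)\|(I-Z)x\|.\tag{11}$$

*The circuit.* Take the direct sum of $\mathcal E'$ and $2n$ copies of $\mathcal H$. Apply $U$ to copy $j$ and $\mathcal E'$, in the order $j=2n-1,\dots,0$. An input $\xi$ in copy $j$ produces $U_{00}\xi$ in that copy and $U_{01}Z^{k-1}U_{10}\xi$ in copy $j-k$, for $1\le k\le j$. By (10), these outputs sum to
$$S\xi-SV^\dagger(I-Z)Z^jV\xi.$$
Let $a(z)=\sum_{j<2n}a_jz^j$ satisfy $a(1)=1$. Prepare the copy index with amplitudes $a_j/\|a\|_2$, and project the output onto the uniform superposition of copies. This block encodes
$$S-SV^\dagger(I-Z)a(Z)V$$
with normalization $\sqrt{2n}\,\|a\|_2$.

Put $d_l(z)=l^{-1}\sum_{j<l}z^j$, and choose $a=d_n\,d_m^{\lfloor n/m\rfloor}$. Its degree is below $2n$. Its coefficients are nonnegative, sum to one, and are at most $1/n$. So the normalization is at most $\sqrt2$.

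Since $Z$ is a contraction, $\|(I-Z)d_l(Z)\|\le2/l$. By (11), $\|d_m(Z)\|\le2(\beta+1)/m\le1/2$. The error in $S$ is therefore at most $(4W/n)2^{-\lfloor n/m\rfloor}$. A linear combination with the identity gives $Y=(I+S)/2$. ∎

**Theorem 1 (Quantum Schur projection).** *Let $A\in\mathcal A(c,\delta,p)$, and let $N$ be a known positive definite matrix with $\|N\|,\|N^{-1}\|\le\sqrt s$. Then $P_N$ can be block encoded with normalization at most $2$ and error $\varepsilon$ using $O(\Phi)$ queries. Taking $N=I$ and $s=1$ solves the projection problem.*

*Proof.* If $\mathsf S$ is the backward shift on the sequence index, then
$$L=\tfrac16\big[2(\mathsf S-I)\otimes I-(\mathsf S+I)\otimes A\big].$$
The operator $\mathsf S$ is a compression of the unitary shift on $\ell^2(\mathbb Z)$. A linear combination of unitaries thus gives a block encoding $O_L$ of $L$, with normalization one and one query. The Hermitian unitary $O=\left[\begin{smallmatrix}0&O_L^\dagger\\O_L&0\end{smallmatrix}\right]$ block encodes $D$.

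By Proposition 3, Lemma 4 applies with $W\asymp\kappa s$ and $\beta=W\rho$. If $\rho\varepsilon\ge1$, take $n=\lceil2W/\varepsilon\rceil$. Otherwise take $n=m\lceil\log_2(2/(\rho\varepsilon))\rceil$. In both cases the error is at most $\varepsilon$, and $n=O(\Phi)$.

The circuit can be made finite without changing its block. Amplitude enters $\mathcal E'$ only at sequence index zero, and each application of $U$ changes that index by at most one. A cyclic counter with $O(\log n)$ qubits therefore suffices. ∎

## Appendix C. Query lower bounds

This appendix proves the claims of Section 4. We write $\ell=\log(1/\varepsilon)$.

### C.1 Analytic continuation of a query circuit

**Lemma 5.** *Let $A(E)=A_0+EA_1$, where $\|A_0\|\le1/2$ and $\|A_1\|\le1$. For real $|E|\le1/4$, there are block encodings $O(E)$ of $A(E)$ with $\|O(E)-O(0)\|\le16|E|$. Any $n$-query circuit run on $O(E)$ extends analytically to a neighborhood of the complex disk $|E|\le1/4$, and has norm at most $e^{16n|E|}$ on that disk.*

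*Proof.* Put $\tilde A=A_0^\dagger+EA_1^\dagger$ and
$$O(E)=\begin{bmatrix}A&(I-A\tilde A)^{1/2}\\(I-\tilde AA)^{1/2}&-\tilde A\end{bmatrix},$$
with the square roots defined by the binomial series. This is analytic for $|E|<1/2$, unitary for real $E$, and of norm at most $3$ for $|E|\le1/4$. The Schwarz lemma gives $\|O(E)-O(0)\|\le16|E|$.

Inverse queries extend as $O(\bar E)^\dagger$. Every controlled query thus has norm at most $1+16|E|$, and all other gates have norm one. ∎

**Lemma 6 (Cost of a singularity).** *There is an absolute constant $C_1\ge168$ with the following property. Suppose that*
$$C_1\varepsilon\le\mu\le1,\qquad\Lambda\ge2,\qquad\Lambda\log(\mu/\varepsilon)\ge C_1\ell.\tag{12}$$
*Let $f$ be one of*
$$\text{(i)}\ \ \frac{\mu}{t-t_0}\ \text{ with }|t_0|\le\tfrac12,\qquad\text{(ii)}\ \ \frac{\operatorname{sgn}(t)\,\mu\sqrt{|t|}}{1+\mu^2|t|}\ \text{ with }\Lambda\le\mu^{-2}.$$
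*Let $h$ be analytic near the disk $|t|\le\Lambda$, with $|h|\le\varepsilon^{-2}e^{\theta\Lambda}$ on it for some $\theta\ge0$. If $|h(t)-f(t)|\le2\varepsilon$ for all real $t$ with $1\le|t|\le\Lambda$, then $\theta\ge\frac1{48}\log(\mu/\varepsilon)$.*

*Proof.* Call the two real intervals the slits. We construct an analytic function $r$ with $r(t_0)=1$ that is small on the slits.

In case (i), take $r=1-(t-t_0)h/\mu$. On the slits, $|r|\le3|t|\varepsilon/\mu$.

In case (ii), put $t_0=0$ and replace $h$ by its odd part, which satisfies the same hypotheses. Take
$$r=(1-2h^2)^2-\frac{h^4(1+\mu^4t^2)^2}{\mu^4t^2}.$$
Since $h(0)=0$, this is analytic and $r(0)=1$. On the slits, put $v=\mu^2|t|\in[\mu^2,1]$. Then
$$f^2=\frac{v}{(1+v)^2},\qquad1-2f^2=\frac{1+v^2}{(1+v)^2},\qquad\frac\mu2\le|f|\le\frac12.$$
Write $h=f(1+\zeta)$, so that $|\zeta|\le4\varepsilon/\mu\le1$. We obtain
$$r=\big(1-2f^2(1+\zeta)^2\big)^2-(1-2f^2)^2(1+\zeta)^4=O(\varepsilon/\mu).$$

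In both cases $|r|\le\eta|t|^2$ on the slits, where $\eta=C_2\varepsilon/\mu$ and $C_2\ge3$ is absolute. On the circle $|t|=\Lambda$, the definitions of $r$ and the bound on $h$ give $|r|\le H|t|^2$, where $H=\varepsilon^{-13}e^{4\theta\Lambda}$.

On the disk with the slits removed, let $u=\sqrt{1-t^2}$ with $\Re u\ge0$. From $|1-t^2|\ge|t|^2-1$ we get
$$(\Re u)^2=\tfrac12\big(|1-t^2|+\Re(1-t^2)\big)\ge(\Im t)^2,\qquad|1+u|^2\ge1+|1-t^2|\ge|t|^2.$$
The harmonic function $\psi=\Re(t^2/\Lambda^2+2u/\Lambda)$ is nonnegative on the slits. At $t=\Lambda e^{i\varphi}$ it is at least $\cos2\varphi+2|\sin\varphi|\ge1$. The maximum principle therefore gives
$$\log\Big|\frac r{(1+u)^2}\Big|\le\log\eta+\psi\log\frac H\eta.$$
At $t_0$ we have $|1+u|^2<5$ and $\psi\le3/\Lambda$. Since $\eta\ge\varepsilon$, it follows that
$$\frac\Lambda3\log\frac1{5\eta}\le\log\frac H\eta\le14\ell+4\theta\Lambda.$$
Take $C_1=\max\{168,25C_2^2\}$. By (12), the left side is at least $\frac\Lambda6\log(\mu/\varepsilon)$, while $14\ell\le\frac\Lambda{12}\log(\mu/\varepsilon)$. The claim follows. ∎

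We use these lemmas in the following way. Consider inputs $A_0+E(t)A_1$ as in Lemma 5, where $E$ is a real polynomial with $|E(t)|\le E_0\Lambda\le1/4$ on the disk $|t|\le\Lambda$. Suppose that the inputs satisfy the promise on the slits. Suppose also that $f$ equals there a constant plus a combination of at most two entries of the target matrix, with the constant and the coefficients of modulus at most one.

Take an $n$-query algorithm with error $\varepsilon$ and normalization at most $1/\varepsilon$. The same expression in its output defines a function $h$ as in Lemma 6, with $\theta=16nE_0$. Under (12), we conclude that
$$n\gtrsim\frac{\log(\mu/\varepsilon)}{E_0}.\tag{13}$$

For $p\ge s$, considering $\rho\varepsilon\ge1$ and $\rho\varepsilon<1$ separately shows that
$$\mu_0:=\max\{s/p,\ C_1\varepsilon\}\quad\text{satisfies}\quad\frac1{\mu_0}\log\frac{\mu_0}\varepsilon\asymp\rho\log\Big(1+\frac1{\rho\varepsilon}\Big).\tag{14}$$
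From now on, $C_0$ is an absolute constant that is sufficiently large in terms of $C_1$.

### C.2 Instances with normal blocks

On $\mathbb C^4$ we use coordinates $(a_1,a_2,b_1,b_2)$. A real rotation of either plane $(a_j,b_j)$ is unitary and commutes with $\Omega$. Conjugation by it preserves the Hamiltonian form and the parameters $c,\delta,p$.

**Proposition 7.** *Let $s\ge1$, $p\ge C_0$, $\varepsilon\le1/C_0$, and $\delta\le1/(8p)$. For $c=1$, both problems require $\Omega(\Phi)$ queries at normalization at most $1/\varepsilon$. The hard inputs have normal restrictions to $\mathcal V$ and $\ker\Pi$.*

*Proof.* First suppose that $p\ge C_1s$, which always holds for the projection problem. In (6), set
$$\mu=\mu_0,\qquad\Lambda=\mu^{-2},\qquad b=\frac{2\delta s}\mu,\qquad E=E_0t,\qquad E_0=\frac{2\delta\mu}s.$$
Then $E_0\Lambda\le b\le1/4$. Condition (12) holds because $\mu\le1/C_1$ and
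$$\ell\le\big(1+\log(1/\mu)\big)\log(\mu/\varepsilon)\le\mu^{-1}\log(\mu/\varepsilon).$$

On the slits, $x=e^{i\pi\operatorname{sgn}(t)/4}\mu\sqrt{|t|}/s$, so $1/p\le|x|\le1$. The eigenvalues $\mp bx$ have real parts of modulus at least $\delta$. The projectors are
$$\Pi=\frac12\begin{bmatrix}1&-1/x\\-x&1\end{bmatrix},\qquad P=\frac1{1+|x|^2}\begin{bmatrix}1&-\bar x\\-x&|x|^2\end{bmatrix}.\tag{15}$$
Thus $\|\Pi\|=\|I-\Pi\|=(1+|x|^2)/(2|x|)\le p$, and $A\in\mathcal A(1,\delta,p)$. For $s=1$, the expression $(P_{12}-P_{21})/(i\sqrt2)$ is function (ii). Equations (13) and (14) prove the bound for the projection problem.

For the Riccati problem, start from the Hamiltonian matrix $\operatorname{diag}(A,-A^\dagger)$. Its stable eigenvectors $(1,-x,0,0)$ and $(0,0,\bar x,1)$ are orthogonal, as are its two other eigenvectors. Its Riesz projector $\Pi\oplus(I-\Pi^\dagger)$ has norm at most $p$.

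Rotate the first plane by $\arctan s$ and the second by $\arctan(1/s)$. The stable subspace becomes the graph of
$$X=\begin{bmatrix}s&\bar x\\-x&s\end{bmatrix}\begin{bmatrix}1&-s\bar x\\-sx&-1\end{bmatrix}^{-1}=\frac1{1+s^2|x|^2}\begin{bmatrix}s(1-|x|^2)&-(1+s^2)\bar x\\-(1+s^2)x&-s(1-|x|^2)\end{bmatrix}.$$
Both factors in the middle expression are multiples of unitaries. Hence $\|X\|^2=(s^2+|x|^2)/(1+s^2|x|^2)\le s^2$. Moreover,
$$\frac{s^2}{1+s^2}\cdot\frac{X_{12}-X_{21}}{i\sqrt2\,s}$$
is function (ii). Again (13) and (14) apply.

Now suppose that $p<C_1s$. Then $\rho=O(1)$ and $s\ge C_1$. Use the scalar equation with $F=\delta$, $Q=2\delta t/s$, and $R=0$, and put $\mu=1$ and $\Lambda=C_1$. Its Hamiltonian matrix has eigenvalues $\pm\delta$. On the slits,
$$X/s=1/t,\qquad\|\Pi\|=\sqrt{1+t^2/s^2}\le\sqrt2.$$
Function (i), with $E_0=2\delta/s$, gives $n\gtrsim s\ell/\delta\asymp\Phi$. ∎

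### C.3 Instances with non-normal blocks

**Lemma 8 (A pole at fixed gap).** *Let $q\ge k\ge2$, $12\delta q\le1$, and $\sigma\ge0$. For real $|\tau|\le k/2$, put $m=2+\tau/k$ and $w=q\tau$. Let $J$ be obtained from*
$$J'=4\delta\begin{bmatrix}-1&0&-q/k&-q\\0&0&-q&0\\-m\tau/q&1/q&1&0\\1/q&0&0&0\end{bmatrix}$$
*by rotating the second plane through $\arctan\sigma$. Then $J$ is Hamiltonian and $\|J\|\le12\delta q$.*

*If also $|\tau|\ge1/k$ and $w\ne-\sigma$, then $J|_{\mathcal V}$ and $-J|_{\ker\Pi}$ are $(9k,\delta)$-stable, $\|\Pi\|\le5|w|$, and*
$$X=\operatorname{diag}\Big(\frac\tau q,\ \sigma-\frac{1+\sigma^2}{w+\sigma}\Big).$$

*Proof.* The matrix $J'$ has the form (1). Its eight nonzero entries have modulus at most $4\delta q$, which gives the norm bound. Define
$$v_1=(1,0,\tau/q,0),\qquad v_2=(0,\tau,0,-1/q),$$
$$u_1=(-q/k,0,m,0),\qquad u_2=(0,qm,0,1/k).$$
With $a=m-1\in[1/2,3/2]$, multiplication gives
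$$J'v_1=4\delta(-av_1-v_2),\quad J'v_2=4\delta v_1,\qquad J'u_1=4\delta(au_1-u_2),\quad J'u_2=4\delta u_1.$$
The matrices $\left[\begin{smallmatrix}\mp a&1\\-1&0\end{smallmatrix}\right]$ have eigenvalues $z$ with $|z|=1$ and $\Re z=\mp a/2$. Their eigenvectors $(-z,1)$ form a basis with condition number $\sqrt{(2+a)/(2-a)}<3$. So the $v_j$ span the stable subspace, the $u_j$ span the complementary invariant subspace, and the gap is at least $\delta$.

We have $v_1\perp v_2$ and $u_1\perp u_2$. Since $|w|\ge q/k\ge1$,
$$1\le\|v_1\|\le\tfrac{\sqrt5}2,\qquad|\tau|\le\|v_2\|\le\sqrt2|\tau|,\qquad\tfrac qk\le\|u_1\|\le\tfrac{3q}k,\qquad\tfrac{3q}2\le\|u_2\|\le3q.$$
Each pair is therefore a basis with condition number at most $3k$. Both restrictions have eigenbases with condition number at most $9k$.

The Riesz projector is the orthogonal direct sum, over the two planes, of the projectors onto $v_j$ along $u_j$. In each plane $\det(v_j,u_j)=2a\ge1$. Hence $\|\Pi\|\le\max_j\|v_j\|\|u_j\|\le5|w|$.

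Finally, the rotation sends the direction $(w,-1)$ of $v_2$ to $(w+\sigma,\sigma w-1)$. This gives the formula for $X$. ∎

**Theorem 2 (Query lower bound).** *There is an absolute constant $C_0$ such that the following holds. Let $c,s\ge1$, $p\ge C_0$, $\varepsilon\le1/C_0$, and $\delta\le1/(8cp)$. Any algorithm for the Riccati problem on $\mathcal J(c,\delta,p,s)$ with error $\varepsilon$ and normalization at most $1/\varepsilon$ makes*
$$\Omega\Big(\frac{\Phi}{\min\{c^2,\log(1/\varepsilon)\}}\Big)$$
*queries, and makes $\Omega(\Phi)$ queries if $\varepsilon\le\rho^{-2}$. The same holds, with $s=1$, for the projection problem on $\mathcal A(c,\delta,p)$. Inputs of size at most $4\times4$ suffice.*

*Proof.* The classes grow with $c$, so Proposition 7 gives $\Omega(\Phi/c^2)$. Put $\Lambda=2C_1$ if $\varepsilon\le\rho^{-2}$, and $\Lambda=C_1\ell$ otherwise. It remains to prove $n\gtrsim\Phi/\Lambda$.

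Let $k=c/9$. If $k^2<8\Lambda$, the bound already obtained suffices. So assume that $k^2\ge8\Lambda$.

We use Lemma 8 with $w=\nu t-\sigma$. The choices below satisfy $k\le q\le kp$, and $|\tau|\le k/2$ on the whole complex disk $|t|\le\Lambda$. Thus $12\delta q\le1/2$. Only the $(3,1)$ entry of $J$ depends on $t$, and its change from $t=0$ is
$$E(t)=-\frac{4\delta}q\cdot\frac{\nu t}q\Big(2+\frac{\tau(t)+\tau(0)}k\Big).$$
Hence $|E(t)|\le E_0\Lambda$ with $E_0=12\delta\nu/q^2$. Since $\nu\Lambda/q\le k\le q$, we have $E_0\Lambda\le12\delta\le1/4$.

*Case 1: $p\ge160\Lambda s$.* Set $\mu=\max\{20\Lambda s/p,\ C_1\varepsilon\}\le1/8$. If $\Lambda=C_1\ell$, condition (12) is immediate. If $\Lambda=2C_1$, it follows from $\mu\ge1/\rho\ge\sqrt\varepsilon$.

For the Riccati problem take $\sigma=s/2$ and $\nu=(1+\sigma^2)/(s\mu)$. For the projection problem take $\sigma=0$ and $\nu=1/\mu$. In both cases,
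$$2s\le\frac s{4\mu}\le\nu\le\frac{2s}\mu.$$
Put $q=k\nu/2$. On the disk, $|w|\le2\nu\Lambda$, so $|\tau|\le4\Lambda/k\le k/2$. On the slits, $|w|\ge\nu/2$, so $|\tau|\ge1/k$. There we also have $\|\Pi\|\le10\nu\Lambda\le p$ and $\|X\|\le s$. By Lemmas 8 and 2, the inputs satisfy the promise.

Function (i) appears in the two problems as
$$\frac{\sigma-X_{22}}s=\frac\mu t,\qquad-P_{24}-iP_{44}=\frac{w-i}{1+w^2}=\frac\mu{t+i\mu}.$$
We have $E_0=48\delta/(k^2\nu)\lesssim\mu/(\kappa s)$ and $\mu_0\le\mu\le20\Lambda\mu_0$. By (13) and (14),
$$n\gtrsim\frac{\kappa s}\mu\log\frac\mu\varepsilon\gtrsim\frac\Phi\Lambda.$$

*Case 2: $p<160\Lambda s$.* If $\varepsilon>\rho^{-2}$, we would have $p/s>\varepsilon^{-1/2}-1\ge160C_1\ell$, contrary to the assumption. Hence $\Lambda=2C_1$ and $\rho=O(1)$. Since $p\ge C_0$, we also have $s\ge10\Lambda$. This case therefore concerns only the Riccati problem.

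Take $\sigma=2$, $\mu=1/2$, $\nu=10/s$, and $q=k$. Then $1\le|w|\le3$ on the disk. On the slits,
$$\|\Pi\|\le15,\qquad\|X\|\le2+s/2\le s,\qquad\frac{\sigma-X_{22}}s=\frac\mu t.$$
Condition (12) holds, and $E_0\lesssim1/(\kappa s)$. So (13) gives $n\gtrsim\kappa s\ell\asymp\Phi$. ∎

## Appendix D. Analysis of the applications

This appendix proves the claims of Section 5. We use the product and linear combination rules for block encodings, and the following inversion result [1], restated in [5, Appendix A.2].

Given a constant-normalization block encoding of $B$ and a bound $\beta\ge\|B^{-1}\|$, one can block encode $B^{-1}$ with normalization $O(\beta)$ and error $\beta\varepsilon$. The circuit applies an odd polynomial of degree $O(\beta\log(1/\varepsilon))$ to the singular values, using that many queries.

### D.1 Riccati equations

**Theorem 3 (Riccati solver).** *For $J\in\mathcal J(c,\delta,p,s)$, the matrix $X/s$ can be block encoded with normalization $O(1)$ and error $\varepsilon$ using $O(\Phi)$ queries.*

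*Proof.* From (2),
$$\kappa s\min\{\rho,1/\varepsilon\}\lesssim\Phi\le\kappa s/\varepsilon.$$
Dividing $\varepsilon$ by a constant changes $\Phi$ by at most that constant. It therefore suffices to obtain error $O(\varepsilon)$. Put $Y=X/s$.

*Case 1: $\varepsilon\ge\rho^{-2}$.* By Lemma 2, Theorem 1 applies with $N=\operatorname{diag}(\sqrt s\,I,\ I/\sqrt s)$. The first block column of $P_N$ consists of
$$P_{11}=(I+Y^2)^{-1},\qquad P_{21}=YP_{11},$$
and $I/2\preceq P_{11}\preceq I$.

Let $\eta=\varepsilon^{1/4}/4$. Block encode $P_{11}$ to error $\eta$, and invert the matrix so encoded to error $O(\eta)$. This gives a constant-normalization block encoding of a matrix $H$ such that $\Delta=I-P_{11}H$ has norm $O(\eta)$. The cost is
$$O\big(\kappa s\,\varepsilon^{-1/4}\log(1/\varepsilon)\big)=O(\kappa s\,\varepsilon^{-1/2})=O(\Phi),$$
because $\varepsilon^{-1/2}\le\min\{\rho,1/\varepsilon\}$. Now
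$$P_{21}H(I+\Delta+\Delta^2+\Delta^3)=Y(I-\Delta^4)=Y+O(\varepsilon).$$
The left side is a fixed polynomial in $P_{11}$, $P_{21}$, and $H$. Evaluate it with $\varepsilon$-accurate block encodings of $P_{11}$ and $P_{21}$. This takes a constant number of calls, and has constant normalization and error $O(\varepsilon)$.

*Case 2: $\varepsilon<\rho^{-2}$.* Here $\Phi\ge\frac12\kappa s\rho\log(1/\varepsilon)$. Split $x_0=(a,b)$ and define $\hat Lx=(a,Lx)$. This map is bijective by Lemma 1(a), because $\mathcal V$ is a graph. The block of $\hat L^{-1}$ from $a$ to $b$ is $X$.

Put $g=Lx$. Since $b-Xa=[-X\ \ I]P^\perp x_0$, parts (b) and (c) of Lemma 1 give
$$\|x_0\|\lesssim s\|a\|+s\sqrt\kappa\,\|g\|,\qquad\|x\|\lesssim s\sqrt\kappa\,\|a\|+\kappa s\rho\,\|g\|.$$
Following [5], precondition $\hat L$ by multiplying its output component $a$ and its input component $b$ by $t=(\kappa\rho)^{-1/2}$. The result has a constant-normalization block encoding that uses one query. Its inverse has norm
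$$O\big(s/t^2+s\sqrt\kappa/t+\kappa s\rho\big)=O(\kappa s\rho),$$
and has the corner $X/t^2=\kappa s\rho\,Y$. Inversion therefore block encodes $Y$ with constant normalization and error $O(\varepsilon)$, using $O(\kappa s\rho\log(1/\varepsilon))$ queries.

The polynomial approximation holds on $\ell^2$ by the spectral theorem. The required corner of the polynomial involves only sequence indices up to its degree. Truncating beyond that range and applying the same polynomial gives a finite circuit with the same corner. ∎

**Corollary 9 (Numerical-range assumption).** *Consider equations (1) with $\|J\|\le1$ and $\|X\|\le1$, for which the numerical ranges of $J|_{\mathcal V}$ and $-J|_{\ker\Pi}$ lie in $\{\Re z\le-\delta\}$. For $\delta$ and $\varepsilon$ below an absolute constant, the query complexity of block encoding $X$ with normalization $O(1)$ and error $\varepsilon$ is given by (7).*

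*Proof.* By [6] we may take $c=1+\sqrt2$. Lemmas 2 and 1(d) then give $\|\Pi\|=O(1/\delta)$, and Theorem 3 gives the upper bound.

For the lower bound, use Proposition 7 with $s=1$ and $p=1/(8\delta)$. Its instances have normal restrictions, whose numerical ranges are the convex hulls of their spectra. ∎

### D.2 Eigenstate preparation

**Corollary 10.** *Let $c$ be bounded, and let $A\in\mathcal A(c,\delta,p)$ have $\mathcal V$ spanned by a unit vector $v$. Suppose that we can prepare a state $\psi$ with $|\langle v|\psi\rangle|\ge1/2$. Then $v$ can be prepared to trace distance $\varepsilon$ with $O(\Phi\log(1/\varepsilon))$ queries to $O_A$. In the parameter range of Theorem 2, $\Omega(\Phi)$ queries are necessary in the worst case.*

*Proof.* Apply Theorem 1 with error $\varepsilon/8$ to $\psi$. Postselection succeeds with constant probability and leaves a state within $\varepsilon/2$ of $v$. After $O(\log(1/\varepsilon))$ attempts, the failure probability is at most $\varepsilon/2$.

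For the lower bound, use the $2\times2$ family of Proposition 7 with $\psi=(1,0)$. The expectation of the Pauli matrix $\sigma_y$ in the output of an $n$-query algorithm is a matrix element of a $2n$-query circuit. By (15), this expectation divided by $-\sqrt2$ is within $2\varepsilon$ of function (ii). Equations (13) and (14) apply with $2n$ in place of $n$. ∎

### D.3 Orthogonal versus oblique projection

**Corollary 11.** *Let $\delta\le1/16$ and $p=1/(8\delta)$. On $\mathcal A(1,\delta,p)$, at constant normalization and error $1/16$, block encoding $P$ takes $O(1/\delta)$ queries, while block encoding $\Pi/p$ takes $\Omega(1/\delta^2)$. The class contains a matrix whose resolvent reaches norm $1/(16\delta^2)$ on every separating contour.*

*Proof.* The upper bound is Theorem 1. For the lower bound, take (6) with $b=1/4$ and $E\in\{16\delta^2,64\delta^2\}$. Then $|x|\in\{1/p,2/p\}$, so both inputs lie in the class.

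By (15), the $(1,2)$ entries of the two matrices $\Pi/p$ differ by $1/4$ in modulus. By Lemma 5, the two oracles differ by $O(\delta^2)$. The two instances of an $n$-query circuit then differ by $O(n\delta^2)$, which forces $n=\Omega(1/\delta^2)$.

Every separating contour meets the segment between the eigenvalues $\pm bx$. On that segment, $|\det(z-A)|=|z^2-b^2x^2|\le bE$. The $(1,2)$ entry of $(z-A)^{-1}$ therefore has modulus at least $1/E$. Take $E=16\delta^2$. ∎
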